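# The Limits of the $T/\ln T$ Law for L2 Regularization in Continual Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karpel et al. (2026) proved that in high-dimensional continual linear regression with i.i.d. teachers, the best fixed L2 strength for $T$ tasks is of order $T/\ln T$. We determine how far this law can move when the teachers are not i.i.d. Our main result needs no model of the teachers: under label noise, *every* bounded teacher sequence requires at least the i.i.d. strength, including its leading constant, at infinitely many horizons. A favorable sequence with a shared signal can lower the excess loss from $\ln T/T$ to $\ln\ln T/T$, but no further. For stationary teachers we find the optimal strength up to a factor $1+o(1)$, with no mixing assumption. It is at least of order $T/\ln T$ and, at almost all horizons, at most of order $T/\ln\ln T$. Reversible Markov chains attain both ends and every regular scale between them.

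## 1 Introduction

A continual learner with an L2 penalty has one parameter to tune: the strength $\lambda$ that ties each model to its predecessor. Karpel et al. (2026) computed the generalization loss of this learner in high-dimensional linear regression, allowing a different teacher for each task. For i.i.d. teachers, they showed that the best strength for $T$ tasks is

$$\lambda^\star(T)=(1+o(1))\,\frac{2\alpha v_xT}{\ln T},$$

where $\alpha$ is the number of samples per dimension in a task and $v_x$ is the feature variance. The resulting excess loss is of order $\ln T/T$.

Their loss formula holds for arbitrary teachers, but their scaling law needs independence, and they leave Markovian task sequences to future work. Karpel and Soudry (2026) return to the question of whether the law survives without independence. They give a periodic example in which it fails numerically, but that example also changes the loss. One might expect teachers that drift, oscillate or settle down to make weak regularization optimal under the original loss as well. We prove that no bounded sequence does so at all large horizons, and we identify the laws that stationary sequences can produce.

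**Summary of contributions.**

1. For every bounded teacher sequence, $\limsup_T\lambda^\star(T)\ln T/T\ge2\alpha v_x$. The i.i.d. law is therefore extremal (Theorem 1).
2. If the teachers share a direction, the tuned excess loss is infinitely often at least $(1-o(1))\frac{v_z}{2\alpha v_x}\frac{\ln\ln T}{T}$, where $v_z$ is the label noise variance. An explicit sequence attains this bound (Theorem 2).
3. For stationary teachers, $\lambda^\star(T)\sim2\alpha v_xT/\ln(1/\delta_T)$ for an explicit drift statistic $\delta_T$ (Theorem 4).
4. Stationary scaling laws range from $T/\ln T$ to $T/\ln\ln T$, and both constants are sharp (Corollary 5 and Theorem 6). At the second extreme, a simple schedule beats every fixed strength by a factor $T^{1-o(1)}$.

## 2 Setting: Regularized Continual Regression with Dependent Teachers

The learner receives tasks $(\mathbf X_t,\mathbf y_t)$, $t=1,\dots,T$, one at a time, with $\mathbf X_t\in\mathbb R^{n\times d}$.

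> **Scheme 1 (L2 regularization with a fixed strength).** Start from $\mathbf w_0=\mathbf 0$. For $t=1,\dots,T$, set
> $$\mathbf w_t=\arg\min_{\mathbf w}\ \|\mathbf X_t\mathbf w-\mathbf y_t\|^2+\lambda d\,\|\mathbf w-\mathbf w_{t-1}\|^2 .$$

### 2.1 Statistical Setup: Random Design with Bounded Teachers

**Data model.** We use the design of Karpel et al. (2026). Each $\mathbf X_t$ has i.i.d. centered entries with variance $v_x>0$ and a finite moment of some order above four. The labels are $\mathbf y_t=\mathbf X_t\mathbf w_t^\star+\mathbf z_t$, where $\mathbf z_t$ is centered with covariance $v_z\mathbf I$. The feature matrices, the noise vectors and the teacher sequence are mutually independent. We first let $n,d\to\infty$ with $n/d\to\alpha\in(0,1]$, and then let $T\to\infty$. **Throughout, $v_z>0$**, and we write $\sigma^2=v_z/(\alpha v_x)$.

The teachers may be deterministic or random, with any dependence between them.

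**Assumption 1 (Bounded Teachers).** The limits $K(s,t)=\lim_{d\to\infty}\mathbb E\langle\mathbf w_s^\star,\mathbf w_t^\star\rangle$ exist, and $\sup_tK(t,t)\le B^2<\infty$.

Since $K$ is positive semidefinite, there are vectors $u_1,u_2,\dots$ in a real Hilbert space with $\langle u_s,u_t\rangle=K(s,t)$. We identify teacher $t$ with $u_t$ and write $\bar u_T=\frac1T\sum_{t\le T}u_t$.

**Metrics of interest.** The generalization loss is $G_T=\frac1T\sum_{t\le T}\|\mathbf w_T-\mathbf w_t^\star\|^2$. It equals the squared distance from $\mathbf w_T$ to the average teacher, plus a term that no learner can affect.

**Definition (Excess Loss).** Let
$$R_T(\lambda)=\lim_{d\to\infty}\mathbb E\Big\|\mathbf w_T-\frac1T\sum_{t\le T}\mathbf w_t^\star\Big\|^2,$$
extended to $\lambda\in[0,\infty]$ by continuity. We write $R_T^\star$ for its minimum and $\lambda^\star(T)$ for a minimizer. All results hold for every choice of minimizers.

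## 3 Lower Bounds and Scaling Laws beyond i.i.d. Teachers

**Theorem 1 (The i.i.d. Law Is Extremal).** *Under Assumption 1,*
$$\limsup_{T\to\infty}\ \frac{\lambda^\star(T)}{T/\ln T}\ \ge\ 2\alpha v_x .$$

Equality holds for i.i.d. teachers with non-zero mean. Label noise cannot be dropped, since a single noiseless teacher has $\lambda^\star=0$ (Karpel et al., 2026).

**Proof sketch.** The mean iterate is an exponential moving average of the teachers, while its target is their uniform average. At a given horizon, a short averaging window may happen to hit this target. We find horizons at which no short window can beat the i.i.d. one.

After normalization, the gap between the two averages is a weighted mean of a single sequence, and decreasing $\lambda$ moves the weights toward recent terms. When the normalized gap sets a record, such a move can only enlarge it. To control the variance at the same horizons, we give each teacher an extra orthogonal coordinate that represents its noise. These coordinates also force infinitely many records. The full proof is in App. B. ∎

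The $\limsup$ cannot be replaced by a $\liminf$.

**Example 1 (Exceptional Horizons).** Let $v,e$ be orthonormal. In stage $k=1,2,\dots$, present $4^k$ copies of $v-e$, then $4^k$ copies of $v+e$, then $k$ copies of $v$. Along the ends of the stages, $\lambda^\star(T)=o(\ln T)$.

We next ask how far a favorable sequence can reduce the loss. Some shared signal must be assumed, because zero teachers give $R_T^\star=0$.

**Theorem 2 (The Smallest Possible Excess Loss).** *Under Assumption 1, suppose that $\liminf_T\langle\bar u_T,v\rangle>0$ for some unit vector $v$. Then*
$$\limsup_{T\to\infty}\ \frac{R_T^\star}{\ln\ln T/T}\ \ge\ \frac{v_z}{2\alpha v_x}.$$
*Equality holds for the deterministic teachers with running means $\bar u_t=\big(1-1/\ln\ln(t+15)\big)v$.*

In the extremal sequence, slowly growing teachers cancel the shrinkage toward the initialization. The remaining factor $\ln\ln T$ is a cost of keeping the strength fixed. To see this, we use increasing regularization, an idea due in this setting to Levinstein et al. (2025).

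**Proposition 3 (A Benchmark Schedule).** *Under Assumption 1, using strength $\lambda_t=\alpha v_xt$ on task $t$ gives excess loss $O(1/T)$.*

Theorem 2, Proposition 3 and Example 1 are proved in App. C.

### 3.1 Special Case: Stationary Teachers

**Assumption 2 (Stationary Teachers).** Assumption 1 holds, $K(s,t)$ depends only on $|s-t|$, and $S:=\lim_T\|\bar u_T\|^2>0$.

The limit $S$ always exists for a stationary kernel, and it is positive if the mean teacher has non-zero limiting norm. We assume neither ergodicity nor mixing. Dependence enters through one statistic, a mean-square cumulative sum:
$$\Delta_T=\max_{t\le T}\Big\|\frac1T\sum_{i\le t}(u_i-\bar u_T)\Big\|^2,\qquad \delta_T=\Delta_T+\frac1T .$$
Proofs for this section are in App. D.

**Theorem 4 (Optimal Regularization under Stationarity).** *Under Assumption 2, $\delta_T\to0$ and*
$$\lambda^\star(T)=(1+o(1))\,\frac{2\alpha v_xT}{\ln(1/\delta_T)},\qquad R_T^\star=\delta_T^{\,1+o(1)} .$$

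**Sanity check.** For i.i.d. teachers with covariance $\boldsymbol\Sigma$, we have $\Delta_T\le\mathrm{Tr}(\boldsymbol\Sigma)/(4T)$. Hence $\ln(1/\delta_T)=\ln T+O(1)$, which recovers the leading term found by Karpel et al. (2026). The same term arises whenever the autocovariances are absolutely summable, as for a stationary finite ergodic Markov chain.

#### 3.1.1 The Range of Scaling Laws: from $T/\ln T$ to $T/\ln\ln T$

A stationary sequence has a finite variance to distribute over all time scales. This forces $\sum_T\delta_T/T<\infty$, which bounds the optimal strength from above.

**Corollary 5 (Two-Sided Bounds).** *Under Assumption 2,*
$$(1-o(1))\,\frac{2\alpha v_xT}{\ln T}\le\lambda^\star(T)=o(T).$$
*Moreover, there is a set $E$ of logarithmic density zero, meaning $\sum_{T\in E,\,T\le N}1/T=o(\ln N)$, such that for $T\notin E$,*
$$\lambda^\star(T)\le(1+o(1))\,\frac{2\alpha v_xT}{\ln\ln T}.$$

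None of these bounds can be improved, even for Markovian teachers.

**Theorem 6 (Markov Chains Attain Every Regular Scale).** *Suppose that, for large $T$, the function $\ell(T)$ is nondecreasing, $\ell(T)-\ln T$ is nonincreasing, and $\ell(T)\ge\ln\ln T$. Then there is a stationary, irreducible, aperiodic and reversible Markov chain of teachers, on a countable bounded subset of a three-dimensional subspace, with*
$$\lambda^\star(T)=(1+o(1))\,\frac{2\alpha v_xT}{\ell(T)},\qquad R_T^\star=e^{-(1+o(1))\ell(T)} .$$
*Also, for every $\psi(T)\to\infty$, some chain of this kind has $\lambda^\star(T)\ge T/\psi(T)$ infinitely often.*

**Interpretation.** With $\ell=\theta\ln T$ and $0<\theta<1$, the optimal strength changes only by the factor $1/\theta$, but the loss deteriorates to $T^{-\theta+o(1)}$. With $\ell=\ln\ln T$, the best fixed strength has loss $(\ln T)^{-1+o(1)}$, while the schedule of Proposition 3 still has loss $O(1/T)$.

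> **Take-Home Message.** The optimal strength is nearly linear in $T$ for all stationary teachers with non-zero mean. Observing this scaling therefore says little about how well a fixed strength performs: it can lose a factor of almost $T$ to a schedule that needs no tuning.

## 4 Related Work and Discussion

| Work | Teachers | Loss averaged over | Result on optimal fixed tuning |
|---|---|---|---|
| Karpel et al. (2026) | i.i.d. | all tasks | $\lambda^\star\sim2\alpha v_xT/\ln T$ |
| Karpel and Soudry (2026) | i.i.d. | all tasks | step size $\asymp\ln T/T$ |
| Karpel and Soudry (2026) | sinusoidal | tasks in the final phase | non-vanishing step size (numerical) |
| **Theorem 1** | any bounded sequence | all tasks | $\limsup\lambda^\star\ln T/T\ge2\alpha v_x$ |
| **Theorem 4** | stationary, $S>0$ | all tasks | $\lambda^\star\sim2\alpha v_xT/\ln(1/\delta_T)$ |

**Optimal regularization.** The model and the resolvent limits we use are from Karpel et al. (2026). Their i.i.d. theorem also gives an explicit horizon beyond which the approximation holds, which our asymptotic results do not. Karpel and Soudry (2026) extend the i.i.d. law to early-stopped gradient descent. Their sinusoidal teachers are bounded, so Theorem 1 applies to them when Scheme 1 is evaluated on all tasks. Levinstein et al. (2025) compare fixed and increasing strengths for jointly realizable tasks in random order, without label noise.

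**Dependent data.** Bresler et al. (2020) prove upper and lower bounds for least squares with Markovian samples in terms of the mixing time. Godichon-Baggioni et al. (2022) bound the error of stochastic gradient methods on dependent streams, and Peng et al. (2026) give recovery guarantees for dependent tasks. We are not aware of an earlier result that locates the optimal strength without a mixing condition, or bounds it for arbitrary sequences.

**Origins of the tools.** Lemma B.1 is a Hilbert-space variant of the classical comparison of weighted means by partial summation (Hardy, 1949, Ch. III). The bound $\sum_T\Delta_T/T<\infty$ is a square-function estimate of the kind proved by Jones, Ostrovskii and Rosenblatt (1996). The same division of variance across scales underlies selective prediction (Drucker, 2013; Qiao and Valiant, 2019). Producing long memory by mixing geometric correlations, as in Theorem 6, is an idea found in Granger (1980).

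**Future directions.** We do not determine how dense the horizons in Theorem 1 must be. Unbounded teachers, such as random walks, are also outside our assumptions.

---

## Appendix A. Auxiliary Lemmas

The symbols $\gamma$ and $C$ denote positive constants that may change between lines. They may depend on the model, the teachers and a fixed $\varepsilon$, but not on $T$ or $\lambda$. Asymptotic estimates are asserted for large $T$.

Let $\nu$ be the Marchenko–Pastur limit of the spectrum of $\mathbf X_t^\top\mathbf X_t/d$. It has compact support, mean $\alpha v_x$, variance $\alpha v_x^2$, and mass $\alpha$ on $(0,\infty)$. Put
$$b=\int\frac{\lambda}{\lambda+\xi}\,d\nu(\xi),\qquad a=\int\frac{\lambda^2}{(\lambda+\xi)^2}\,d\nu(\xi),\qquad c=\int\frac{\xi}{(\lambda+\xi)^2}\,d\nu(\xi),$$
and $\mathbf P_t=\lambda d(\mathbf X_t^\top\mathbf X_t+\lambda d\mathbf I)^{-1}$. We use the following limits, for fixed $\lambda>0$, from Karpel et al. (2026, App. C):
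$$\|\mathbb E\mathbf P_t-b\mathbf I\|_{\rm op}\to0,\qquad\|\mathbb E\mathbf P_t^2-a\mathbf I\|_{\rm op}\to0,\qquad(\lambda d)^{-2}\,\mathbb E\,\mathrm{Tr}(\mathbf P_t\mathbf X_t^\top\mathbf X_t\mathbf P_t)\to c .$$

We parametrize the strength by $\eta=1-b$, a decreasing bijection from $\lambda\in[0,\infty]$ to $\eta\in[0,\alpha]$, and write $R_T(\eta)$ and $\eta^\star$ accordingly. If $\alpha=1$, then $c\to\infty$ as $\lambda\to0$, so Lemma A.1 below shows that $\eta^\star<1$ in all cases. The definitions and the Cauchy–Schwarz inequality give
$$b^2\le a\le b,\qquad v_zc\ge\sigma^2\eta^2,\qquad\eta\le\alpha v_x/\lambda. \tag{1}$$
Since $a-b^2$ is the variance of $\xi/(\lambda+\xi)$ under $\nu$, expanding in $1/\lambda$ gives, as $\eta\to0$,
$$\eta=\frac{\alpha v_x}{\lambda}+O(\lambda^{-2}),\qquad a-b^2\sim\frac{\eta^2}{\alpha},\qquad v_zc\sim\sigma^2\eta^2,\qquad1-a\sim2\eta. \tag{2}$$

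**Lemma A.1 (Bias and Variance).** *Let $m_0=0$, $m_t=bm_{t-1}+\eta u_t$ and $\beta_T=m_T-\bar u_T$. Then*
$$R_T=\|\beta_T\|^2+N_T,\qquad N_T=\sum_{t=1}^Ta^{T-t}\Big[(a-b^2)\|m_{t-1}-u_t\|^2+v_zc\Big].$$
*Moreover,*
$$N_T\ge\tfrac12\sigma^2\eta\,(1-b^{2T})\ \text{ for all }\eta,\qquad N_T\le C\eta\ \text{ for small }\eta. \tag{3}$$

*Proof.* Define $\mathbf m_t\in\mathbb R^d$ by the same recursion, with $\mathbf w_t^\star$ in place of $u_t$, and let $\mathbf r_t=\mathbf w_t-\mathbf m_t$. The normal equations give
$$\mathbf r_t=\mathbf P_t\mathbf r_{t-1}+(\mathbf P_t-b\mathbf I)(\mathbf m_{t-1}-\mathbf w_t^\star)+(\lambda d)^{-1}\mathbf P_t\mathbf X_t^\top\mathbf z_t .$$
The pair $(\mathbf X_t,\mathbf z_t)$ is independent of $\mathbf r_{t-1}$ and the teachers. By induction, $\mathbb E\langle\mathbf r_t,\mathbf w_s^\star\rangle\to0$ for all $s,t$. Thus the cross terms vanish in the limit, both in $R_T$ and in $N_t:=\lim\mathbb E\|\mathbf r_t\|^2$, and
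$$N_t=aN_{t-1}+(a-b^2)\|m_{t-1}-u_t\|^2+v_zc. \tag{4}$$
This proves the formula. By (1), $N_T\ge\sigma^2\eta^2\sum_{j=0}^{T-1}b^{2j}$, which gives the lower bound. The upper bound follows from (2) and $\|m_t\|\le B$. ∎

For a sequence $(x_t)$ in a Hilbert space, with running means $\bar x_t$, define
$$y_T(\eta)=\eta\sum_{t=1}^Tb^{T-t}(x_t-\bar x_T).$$
For the sequence $(u_t)$ we denote this by $y_T^u$. Then
$$\beta_T=y_T^u-b^T\bar u_T. \tag{5}$$

**Lemma A.2.** $\displaystyle y_T(\eta)=\eta^2\sum_{j=1}^{T-1}j\,b^{T-1-j}(\bar x_T-\bar x_j)$.

*Proof.* Sum by parts, using $\sum_{t\le j}(x_t-\bar x_T)=j(\bar x_j-\bar x_T)$, which vanishes at $j=T$. ∎

For $\eta>0$, let $I$ be a random variable with $\Pr(I=i)=i\eta^2b^{i-1}$ for $i\ge1$. Then $I+1$ is a sum of two independent geometric variables with parameter $\eta$. Hence $I$ is stochastically decreasing in $\eta$, with $\mathbb EI=2/\eta-1$ and $\mathbb EI^2\le6/\eta^2$.

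## Appendix B. Proving the Main Result (Theorem 1)

### B.1 A Maximum Principle for Weighted Means

Let $g_k(\eta)=\sum_{j=1}^kjb^{-j}$ and $\pi_k=k^{-1/2}-(k+1)^{-1/2}$. For $T\ge2$ and $0\le\eta<1$, define
$$Z_T(\eta)=\frac{\sum_{k<T}g_k(\eta)(\bar x_{k+1}-\bar x_k)}{\sum_{k<T}g_k(\eta)\pi_k},\qquad H_T(\eta)=\eta^2b^{T-1}\sum_{k<T}g_k(\eta)\pi_k .$$
Exchanging sums in Lemma A.2 shows that $y_T=H_TZ_T$. The same exchange gives, for $\eta>0$,
$$H_T(\eta)=\eta^2\sum_{j<T}jb^{T-1-j}\big(j^{-1/2}-T^{-1/2}\big)=\frac{\mathbb E\chi(I/T)}{2\sqrt T}.$$
Here $\chi(s)=2\sqrt{1-s}/(1+\sqrt{1-s})$ for $s\le1$, and $\chi(s)=0$ for $s>1$. The function $\chi$ is nonincreasing and equals $1-s/4+O(s^2)$ uniformly on $[0,\infty)$. So $H_T$ is nondecreasing in $\eta$, and
$$2\sqrt T\,H_T(\eta)\le1,\qquad 2\sqrt T\,H_T(\eta)=1-\frac1{2\eta T}+O\Big(\frac1{(\eta T)^2}+\frac1T\Big). \tag{6}$$

**Lemma B.1.** *Let $0\le\eta'\le\eta<1$, and suppose that $\|Z_t(\eta')\|\le M$ for $2\le t\le T$.*

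*(i) If $\|Z_T(\eta')\|=M$, then $\langle Z_T(\eta),Z_T(\eta')\rangle\ge M^2$.*

*(ii) If $\eta'>0$, then $\|y_t(\eta)\|\le(\eta/\eta')^2M/\sqrt t$ for $2\le t\le T$.*

*Proof.* Write $b'=1-\eta'$. The ratio $\rho_k=g_k(\eta)/g_k(\eta')$ is a running weighted mean of the nondecreasing sequence $(b'/b)^j$. It is therefore nondecreasing, and $\rho_k\le(b'/b)^k$. For any sequence with $F_1=0$,
$$\sum_{k<t}\rho_k(F_{k+1}-F_k)=\rho_{t-1}F_t-\sum_{k=2}^{t-1}(\rho_k-\rho_{k-1})F_k. \tag{7}$$
Let $W_t=\sum_{k<t}g_k(\eta')\pi_k$, which increases with $t$.

For (i), put $v=Z_T(\eta')$ and $F_t=W_t\langle Z_t(\eta')-v,v\rangle$. Then $F_t\le0$ and $F_T=0$, so (7) is nonnegative at $t=T$. Its left side is a positive multiple of $\langle Z_T(\eta)-v,v\rangle$.

For (ii), put $F_t=W_tZ_t(\eta')$. The left side of (7) is now $y_t(\eta)/(\eta^2b^{t-1})$, and the right side has norm at most $2\rho_{t-1}MW_t$. Hence $\|y_t(\eta)\|\le2(\eta/\eta')^2MH_t(\eta')$. Apply (6). ∎

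### B.2 Proof of Theorem 1

Fix $\varepsilon\in(0,1)$. Let $\eta_1=\eta_1(T)=(1+\varepsilon)\ln T/(2T)$ and $b_1=1-\eta_1$. We show that for infinitely many $T$,
$$R_T(\eta)>R_T(\eta_1)\quad\text{whenever }(1+\varepsilon)\eta_1\le\eta\le\alpha\text{ and }\eta<1. \tag{8}$$
By (2), this gives $\limsup\lambda^\star\ln T/T\ge2\alpha v_x/(1+\varepsilon)^2$. Letting $\varepsilon\to0$ then proves the theorem.

**Step 1: noise coordinates.** Enlarge the Hilbert space by orthonormal vectors $e_1,e_2,\dots$ orthogonal to all the teachers. We apply Section B.1 to
$$x_t=u_t+\sigma_te_t,\qquad\sigma_t^2=\sigma^2+\|u_t-\bar u_t\|^2/\alpha\in[\sigma^2,C].$$
Then $y_T=y_T^u+y_T^e$ is an orthogonal sum, with
$$y_T^e(\eta)=p(\eta)-\frac{1-b^T}{T}\sum_{t\le T}\sigma_te_t,\qquad p(\eta)=\sum_{t\le T}\eta b^{T-t}\sigma_te_t .$$
The weights $\eta b^{T-t}$ are at most $\eta$ and sum to at most one. So, uniformly in $\eta$,
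$$\langle y_T^e(\eta),y_T^e(\eta_1)\rangle=\langle p(\eta),p(\eta_1)\rangle+O(1/T),\qquad\langle p(\eta),p(\eta_1)\rangle\le C\eta_1. \tag{9}$$
In particular, $Y:=\|y_T(\eta_1)\|$ satisfies
$$Y^2\ge\|p(\eta_1)\|^2-C/T\ge\gamma\ln T/T. \tag{10}$$

**Step 2: choosing the horizons.** Let $M_T=\max_{0\le\eta\le\eta_1(T)}\|Z_T(\eta)\|$. By (6) and (10), $M_T\to\infty$. So there are infinitely many $T$ with $M_T\ge M_t$ for all $2\le t\le T$. Fix a large such $T$.

Since $\eta_1(T)\le\eta_1(t)$ for $2\le t\le T$, we have
$$\|Z_t(\eta')\|\le M_T\quad\text{for all }2\le t\le T\text{ and }\eta'\le\eta_1(T). \tag{11}$$
Let $\eta_0$ attain $M_T$. Lemma B.1(i) gives $\langle Z_T(\eta),Z_T(\eta_0)\rangle\ge M_T^2$ for all $\eta\ge\eta_0$. At $\eta=\eta_1$, together with (11), this forces $Z_T(\eta_1)=Z_T(\eta_0)$. Hence $Y=H_T(\eta_1)M_T$.

For $\eta\ge(1+\varepsilon)\eta_1$, the monotonicity of $H_T$ and (6) now give
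$$\langle y_T(\eta)-y_T(\eta_1),\,y_T(\eta_1)\rangle\ge\Big(\frac{H_T(\eta)}{H_T(\eta_1)}-1\Big)Y^2\ge\frac{\gamma Y^2}{\ln T}. \tag{12}$$

**Step 3: comparing the losses.** Fix such an $\eta$. We drop the index $T$ from $y,\beta,N$, and use the subscript 1 for evaluation at $\eta_1$. By (10),
$$b^T\le b_1^T\le T^{-(1+\varepsilon)/2}\le T^{-\varepsilon/2}Y.$$
Combining this with (5) and $\|\beta\|^2\ge2\langle\beta,y_1^u\rangle-\|y_1^u\|^2$, we obtain
$$\|\beta\|^2-\|\beta_1\|^2\ge2\langle y^u-y_1^u,y_1^u\rangle-CT^{-\varepsilon/2}Y^2 .$$
The inner product here equals $\langle y-y_1,y_1\rangle-\langle y^e-y_1^e,y_1^e\rangle$. So (9) and (12) yield
$$R_T(\eta)-R_T(\eta_1)\ \ge\ \frac{\gamma Y^2}{\ln T}+N-N_1-2\langle p-p_1,p_1\rangle-\frac CT. \tag{13}$$

Suppose, for a contradiction, that $R_T(\eta)\le R_T(\eta_1)$. By (3) and (9), the right side of (13) is at least $\gamma Y^2/\ln T+\gamma\eta-C\eta_1$. Therefore
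$$\eta\le C\eta_1,\qquad Y^2\le C\ln^2T/T,\qquad M_T\le C\ln T. \tag{14}$$

**Step 4: identifying the variance.** Let $\tilde\eta\in\{\eta_1,\eta\}$. By (5), (11), (14) and Lemma B.1(ii),
$$\|m_t(\tilde\eta)-\bar u_t\|\le\frac{C\ln T}{\sqrt t}+Bb_1^t\qquad(2\le t\le T).$$
Also $\|\bar u_t-\bar u_{t-1}\|\le2B/t$. Thus $\|m_{t-1}-u_t\|^2=\|\bar u_t-u_t\|^2+o(1)$ uniformly for $T/2\le t\le T$.

Since $\tilde\eta^2T\to0$, (2) gives $a^j=(1+o(1))b^{2j}$ at $\tilde\eta$, uniformly for $j\le T$. So for $t\ge T/2$, term $t$ of $N_T(\tilde\eta)$ is $(1+o(1))$ times term $t$ of $\|p(\tilde\eta)\|^2$. In both sums, the terms with $t<T/2$ total $O(\tilde\eta\,b_1^T)$. Hence
$$N=\|p\|^2+o(\eta_1),\qquad N_1=\|p_1\|^2+o(\eta_1).$$
Substituting into (13) gives
$$R_T(\eta)-R_T(\eta_1)\ge\|p-p_1\|^2-o(\eta_1).$$
For $0\le j\le\varepsilon/(4\eta)$, we have $\eta b^j\ge(1+\varepsilon)(1-\varepsilon/4)\eta_1\ge(1+\varepsilon/2)\eta_1$, whereas $\eta_1b_1^j\le\eta_1$. By (14),
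$$\|p-p_1\|^2\ge\sigma^2\cdot\frac{\varepsilon}{4\eta}\cdot\frac{\varepsilon^2\eta_1^2}4\ge\gamma\eta_1 .$$
For large $T$ this contradicts $R_T(\eta)\le R_T(\eta_1)$, and (8) follows. ∎

## Appendix C. Remaining Proofs for General Teachers

### C.1 Proof of Theorem 2: The Smallest Possible Excess Loss

**Lower bound.** Let $\theta_t=\langle\bar u_t,v\rangle$, and choose $t_0\ge2$ such that $\gamma\le\theta_t\le B$ for $t\ge t_0$. On this range $\theta_t/\ln t$ is positive and tends to zero. Hence infinitely many $T$ satisfy $\theta_T/\ln T\le\theta_j/\ln j$ for all $t_0\le j\le T$. For such $T$ and $j$,
$$j(\theta_T-\theta_j)\le\theta_T\,\frac{j\ln(T/j)}{\ln T}\le\theta_T\,\frac{T-j}{\ln T}.$$
When $T$ is large, the outer inequality also holds for $j<t_0$, where its left side is bounded. Lemma A.2, (5) and $\eta^2\sum_iib^{i-1}\le1$ now give, for every $\eta$,
$$\langle\beta_T,v\rangle\le\theta_T\Big(\frac1{\ln T}-b^T\Big).$$
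If $b^T\ge2/\ln T$, then $R_T\ge\gamma/\ln^2T$. Otherwise $\eta\ge1-(2/\ln T)^{1/T}\sim\ln\ln T/T$, and (3) applies with $b^{2T}\to0$. In both cases,
$$R_T\ge(1-o(1))\frac{\sigma^2\ln\ln T}{2T}.$$

**Attainment.** Let $f(t)=1/\ln\ln(t+15)$, which is convex, decreasing and below 1 for $t\ge1$. Take $\bar u_t=(1-f(t))v$. The teachers $u_t=\bar u_t+(t-1)(\bar u_t-\bar u_{t-1})$ converge to $v$, so they are bounded.

Fix $\varepsilon>0$ and consider $\eta_+=(1+\varepsilon)\ln\ln T/T$. By convexity, $f(j)-f(T)\ge(T-j)|f'(T)|$. Lemma A.2 and Markov's inequality give
$$\langle y_T^u(\eta_+),v\rangle\ge\frac T2\,|f'(T)|\,\Pr(I\le T/2)\ge\frac{\gamma}{\ln T\,(\ln\ln T)^2}>(\ln T)^{-1-\varepsilon}\ge(1-\eta_+)^T .$$
So $\langle\beta_T,v\rangle$ is positive at $\eta_+$, and it is negative at $\eta=0$. Since $\beta_T$ is parallel to $v$, it vanishes at some $\eta\in(0,\eta_+)$. We use this $\eta$.

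Because $\eta\to0$ and $u_t\to v$, we have $m_t-(1-b^t)v\to0$ uniformly in $t$. As $m_T=\bar u_T\to v$, it follows that $b^T\to0$. Hence $\|m_{t-1}-u_t\|\to0$ uniformly for $T/2\le t\le T$, and $a^{T/2}\to0$. Lemma A.1 and (2) give
$$R_T^\star\le N_T(\eta)=(1+o(1))\,\sigma^2\eta/2\le(1+o(1))\,\sigma^2\eta_+/2 .$$
Let $\varepsilon\to0$. ∎

### C.2 Proof of Proposition 3

The proof of Lemma A.1, including (4), also applies to task-dependent strengths. By (2), $\eta_t=1/t+O(t^{-2})$. From
$$t(m_t-\bar u_t)=(t-1)(m_{t-1}-\bar u_{t-1})+(t\eta_t-1)(u_t-m_{t-1})$$
we get $\|\beta_T\|=O(\ln T/T)$.

Next, $a_t\le\exp(-2/t+C/t^2)$, so $\prod_{s=t+1}^Ta_s\le C(t/T)^2$. By (4), $N_t\le a_tN_{t-1}+C/t^2$. Thus $N_T\le C\sum_{t\le T}t^{-2}(t/T)^2=C/T$. ∎

### C.3 Proof of Example 1

At the end of stage $k$, we have $4^k\le T\le4^{k+1}$ and $\bar u_T=v$, and
$$\beta_T=-b^Tv+\big(b^k+O(b^{4^k})\big)e .$$
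Taking $\eta=k^{-1/2}$ and using (3) shows that $R_T^\star\to0$. At a minimizer, therefore, $b^T\to0$. This implies $b^{4^k}\to0$, and then $b^k\to0$. So $k\eta^\star\to\infty$, and (1) gives $\lambda^\star=o(k)=o(\ln T)$. ∎

## Appendix D. Proofs for Section 3.1 (Stationary Teachers)

By Herglotz's theorem, $K(s,t)=\int_{[0,\pi]}\cos((s-t)\omega)\,d\mu(\omega)$ for a measure $\mu$ of mass at most $B^2$. Writing $\zeta=e^{\mathrm i\omega}$, we have, for real coefficients $q_j$,
$$\Big\|\sum_jq_ju_{T-j}\Big\|^2=\int\Big|\sum_jq_j\zeta^j\Big|^2d\mu .$$
Dominated convergence gives $S=\mu(\{0\})$. We repeatedly use $2\omega/\pi\le|1-\zeta|\le\omega$. Define
$$J_T=\int_{(0,\pi]}\min\{(T\omega)^2,(T\omega)^{-2}\}\,d\mu .$$

### D.1 Three Spectral Estimates

**Lemma D.1.** *For $T\ge2$, $\Delta_T\asymp J_T$ with absolute constants. Moreover, $\delta_T\to0$ and $\sum_T\delta_T/T<\infty$.*

*Proof.* Let $U_t=\frac1T\sum_{i\le t}(u_i-\bar u_T)$. Its spectral multiplier has modulus at most $T\omega$, because $|\zeta^i-\zeta^j|\le T\omega$ for $i,j\le T$. The modulus is also at most $2\pi/(T\omega)$, by summing geometric series. Thus $\Delta_T\le CJ_T$.

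Conversely, for $1\le h\le h_0:=\lfloor T/2\rfloor$,
$$9\Delta_T\ge\|U_{2h}-2U_h\|^2=\int_{(0,\pi]}\frac{|1-\zeta^h|^4}{T^2|1-\zeta|^2}\,d\mu .$$
The mean of $|1-\zeta^h|^2$ over these $h$ is at least $\gamma\min\{1,(T\omega)^2\}$. If $h_0\omega\le\pi$, this follows from $|1-\zeta^h|\ge2h\omega/\pi$. Otherwise it follows from $\sum_{h=1}^{h_0}\cos h\omega\le\pi/(2\omega)<h_0/2$. Averaging the display over $h$ and applying Jensen's inequality gives $\Delta_T\ge\gamma J_T$.

Finally, $J_T\to0$ by dominated convergence. Summability holds because $\sum_TT^{-1}\min\{(T\omega)^2,(T\omega)^{-2}\}$ is bounded uniformly in $\omega$. ∎

For $\eta>0$, set
$$\phi=\frac{\eta}{1-b\zeta},\qquad D=\frac1T\sum_{j=0}^{T-1}\zeta^j,\qquad V_T(\eta)=\int|\phi-D|^2d\mu .$$
The multiplier of $\beta_T$ is $\phi-D-b^T\zeta^T\phi$. Since $|\phi|\le1$, and $\phi=D=1$ at $\omega=0$,
$$\Big|\,\|\beta_T\|-\sqrt{V_T}\,\Big|\le Bb^T,\qquad\|\beta_T\|^2\ge Sb^{2T}. \tag{15}$$

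The next lemma shows that, once the averaging window is shorter than $T/48$, shortening it further increases the error at every frequency. This is why no mixing assumption is needed.

**Lemma D.2.** *(i) If $\eta T\ge1$, then $V_T(\eta)\le C(\eta T)^2J_T$.*

*(ii) $V_T$ is nondecreasing on $[48/T,1)$. For $\varepsilon\in(0,1]$ and $48/T\le\eta\le1/4$,*
$$V_T((1+\varepsilon)\eta)-V_T(\eta)\ge\gamma\varepsilon\,(\eta T)^{-2}J_T .$$

*Proof.* Put $r=1/\eta-1$ and $s=|1-\zeta|^2$. Then $1/\phi=1+r(1-\zeta)$ and $|\phi|^{-2}=1+r(1+r)s$.

(i) Both $|\phi-1|\le r\omega$ and $|D-1|$ are at most $T\omega$. Also $|D|\le\pi/(T\omega)$, and $|\phi|\le\pi\eta/\omega$ because $|1-b\zeta|\ge|1-\zeta|/2$. Hence $|\phi-D|\le C\eta T\min\{T\omega,(T\omega)^{-1}\}$.

(ii) Let $A=1-2\,\mathrm{Re}\,D$ and
$$Q=2\,\mathrm{Re}\big((1-\zeta)D\big)=|1-\zeta^T|^2/T=Ts|D|^2\in[0,4/T].$$
Expanding the square and differentiating give
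$$|\phi-D|^2=|D|^2+\frac{A-rQ}{1+r(1+r)s},\qquad-\frac{\partial}{\partial r}|\phi-D|^2=\frac{Q+s\big[A(1+2r)-Qr^2\big]}{(1+r(1+r)s)^2}.$$
Suppose that $1+r\le T/48$, so that $Qr^2\le r/2$.

- If $|D|\le1/4$, then $A\ge1/2$, and the last numerator is at least $s(r-r/2)$.
- If $|D|>1/4$, then $Q\ge Ts/16\ge3(1+r)s$ and $A\ge-1$, so the numerator is at least $s(3+3r-1-2r-r/2)$.

In both cases it is at least $sr/2$. Since $r$ decreases in $\eta$, this proves monotonicity.

The interval $[\eta,(1+\varepsilon)\eta]$ corresponds to an $r$-interval of length at least $\varepsilon/(2\eta)$, on which $r\ge1/(4\eta)$ and $r(1+r)\le T^2$. Across it, $|\phi-D|^2$ increases by at least
$$\frac{\varepsilon}{16(\eta T)^2}\cdot\frac{sT^2}{(1+sT^2)^2}.$$
Integrate against $\mu$ and use $s\asymp\omega^2$. ∎

**Lemma D.3.** *If $\eta\to0$ and $\eta T\to\infty$, then $N_T(\eta)\sim\frac\eta2\big(\sigma^2+\mu((0,\pi])/\alpha\big)$.*

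*Proof.* The multiplier of $m_{t-1}-u_t$ is $\zeta\phi(1-b^{t-1}\zeta^{t-1})-1$. As $\eta\to0$, we have $\phi\to0$ for $\omega>0$, while $\phi=1$ at $\omega=0$. By dominated convergence, $\|m_{t-1}-u_t\|^2\to\mu((0,\pi])$ uniformly for $t\ge T/2$. The terms with $t<T/2$ contribute $O(\eta b^{T/2})=o(\eta)$ to $N_T$. Apply (2) in Lemma A.1. ∎

### D.2 Proof of Theorem 4: Optimal Regularization under Stationarity

Write $\delta=\delta_T$ and $L=\ln(1/\delta)$. Then $L\to\infty$ and $L\le\ln T$. Fix $\varepsilon\in(0,1)$, and now let
$$\eta_1=(1+\varepsilon)\frac{L}{2T},\qquad\eta_2=(1+\varepsilon)\eta_1 .$$
Every $\eta\ge\eta_1$ has $b^T\le\delta^{(1+\varepsilon)/2}$. By Lemmas D.1 and D.2(i), both $V_T(\eta_1)$ and $V_T(\eta_2)$ are at most $CL^2\delta$. With (3) and (15), this gives
$$R_T^\star\le R_T(\eta_1)\le CL^2\delta\to0. \tag{16}$$

**Lower bound on $\eta^\star$.** By (15) and (16), $S(1-\eta^\star)^{2T}\le CL^2\delta$. Then (3) and (16) imply $\eta^\star\to0$. Taking logarithms gives $\eta^\star T\ge(1-o(1))L/2$.

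**Upper bound on $\eta^\star$.** Suppose that $\eta^\star\ge\eta_2$ along a subsequence. By (15) and the monotonicity of $V_T$,
$$\|\beta_T(\eta^\star)\|\ge\sqrt{V_T(\eta_2)}-B\delta^{(1+\varepsilon)/2},\qquad\|\beta_T(\eta_1)\|\le\sqrt{V_T(\eta_1)}+B\delta^{(1+\varepsilon)/2}.$$
Hence
$$\|\beta_T(\eta^\star)\|^2-\|\beta_T(\eta_1)\|^2\ge V_T(\eta_2)-V_T(\eta_1)-CL\delta^{1+\varepsilon/2}.$$
Lemma D.3 gives $N_T(\eta^\star)-N_T(\eta_1)\ge\gamma L/T$. By Lemmas D.1 and D.2(ii),
$$R_T(\eta^\star)-R_T(\eta_1)\ge\frac{\gamma\Delta_T}{L^2}+\frac{\gamma L}{T}-CL\delta^{1+\varepsilon/2}\ge\delta\Big(\frac{\gamma}{L^2}-CLe^{-\varepsilon L/2}\Big)>0,$$
a contradiction. Since $\varepsilon$ is arbitrary, $\eta^\star\sim L/(2T)$, and (2) gives the formula for $\lambda^\star$.

**The optimal loss.** Lemma D.2(ii), applied at $\eta^\star/2$ with $\varepsilon=1$, gives $V_T(\eta^\star)\ge\gamma\Delta_T/L^2$. By (15), $\sqrt{V_T}\le(1+B/\sqrt S)\|\beta_T\|$. By (3), $N_T(\eta^\star)\ge\gamma/T$. Together with (16),
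$$\gamma\delta/L^2\le R_T^\star\le CL^2\delta,$$
so $R_T^\star=\delta^{1+o(1)}$. ∎

### D.3 Proof of Corollary 5

The first claim follows from Theorem 4, since $1/T\le\delta_T\to0$.

Let $E=\{T\ge3:\delta_T>1/\ln T\}$. Lemma D.1 gives $\sum_{T\in E}1/(T\ln T)<\infty$, so $E$ has logarithmic density zero by Kronecker's lemma. Outside $E$ we have $\ln(1/\delta_T)\ge\ln\ln T$, and Theorem 4 applies. ∎

### D.4 Proof of Theorem 6: Markov Chains Attain Every Regular Scale

**The chain.** Fix a unit vector $v$. In a plane orthogonal to $v$, choose unit vectors $v_1,v_2,\dots$ such that all $\pm v_j$ are distinct. The states are the teachers $v\pm v_j$. Let $(p_j)_{j\ge1}$ be positive and sum to one.

From $v\pm v_j$, the chain stays put with probability $1-2^{-j}$. Otherwise it *refreshes*: it draws an index $k$ with probability proportional to $p_k2^{-k}$, together with an independent uniform sign.

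This chain is irreducible and aperiodic. It satisfies detailed balance for the law that gives mass $p_j/2$ to each of $v\pm v_j$, and we start it from that law. A refresh makes the sign independent of the past, so
$$K(s,t)=1+\sum_jp_j(1-2^{-j})^{|s-t|}.$$
Thus Assumption 2 holds with $S=1$.

**Its drift.** For $0<r\le1/2$, the spectral density of $(1-r)^{|s-t|}$ is a Poisson kernel, comparable to $r/(r^2+\omega^2)$ on $[0,\pi]$. With $\kappa=Tr$ and $\theta=T\omega$, its contribution to $J_T$ is comparable to
$$\int_0^{\pi T}\min\{\theta^2,\theta^{-2}\}\,\frac{\kappa}{\kappa^2+\theta^2}\,d\theta\asymp\min\{\kappa,1/\kappa\}.$$
For the upper estimate, bound the fraction by $1/\kappa$ or by $\kappa/\theta^2$. For the lower estimate, integrate over $[1,2]$. By Lemma D.1,
$$\Delta_T\asymp\sum_jp_j2^{-|j-k|}\qquad\text{for }2^k\le T<2^{k+1}. \tag{17}$$

**Regular scales.** Let $\ell_j=\ell(2^j)$. Take $p_j$ proportional to $e^{-\ell_j}/\ell_j^2$ for large $j$, and arbitrary but positive for the finitely many other $j$. These weights are summable because $\ell_j\ge\ln(j\ln2)$. The term $j=k$ in (17) gives $\delta_T\ge\gamma e^{-\ell_k}/\ell_k^2$.

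For the upper bound, split the sum in (17) into three parts.

- The terms with $j\ge k$ total at most $Ce^{-\ell_k}$, since $\ell$ is nondecreasing.
- The terms with $k-j>\ell_k/\ln2$ total at most $e^{-\ell_k}$, since $\sum_jp_j=1$.
- Each of the remaining $O(\ell_k)$ terms is at most $Ce^{-\ell_k}$. This follows from $\ell_k-\ell_j\le(k-j)\ln2$ for large $j$, and from $\ell_k\le k\ln2+C$ for the other $j$.

The last inequality also gives $1/T\le Ce^{-\ell_k}$. Therefore $\delta_T\le C\ell_ke^{-\ell_k}$. Since $0\le\ell(T)-\ell_k\le\ln2$, we conclude that $\ln(1/\delta_T)=\ell(T)+O(\ln\ell(T))$. Theorem 4 gives both formulas.

**Exceptional horizons.** Given $\psi$, choose $k_1<k_2<\cdots$ with $\psi(2^{k_i})\ge i^2$, and choose $p$ with $p_{k_i}\ge2^{-i-1}$. At $T=2^{k_i}$, (17) gives $\ln(1/\delta_T)=O(i)=o(\psi(T))$. By Theorem 4, $\lambda^\star(T)\ge T/\psi(T)$ for all large $i$. ∎
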